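\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Local Time-Stepping with Cost Sublinear in Time for the Semi-Discrete Phase-Field Crystal Equation with Weak Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Following a phase-field crystal on $n$ nodes up to time $T$ with bounded timesteps takes at least of the order of $nT$ operations. We construct a randomized local time-stepping scheme whose expected cost in dimension $d\le3$ is $nT^{1-1/(d+9)}$, up to logarithmic factors. The bound holds for every bounded initial state and every domain size, with no assumption on stability, defects or coarsening rates. The setting is the constant-mobility equation of any order, discretized at fixed grid size by finite differences or by lumped linear elements with uniformly positive edge weights. If the thermal noise is nonzero and polynomially small in $nT$, the scheme samples the law of the solution to high accuracy, with no Gronwall factor. Without noise, it gives a backward error $\varepsilon$ in the maximum norm at a cost polylogarithmic in $1/\varepsilon$. The proof shows that a region in which a large step is not possible must dissipate a definite amount of energy.
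\end{abstract}

\section{Introduction}
The phase-field crystal (PFC) model \cite{Elder2002,Elder2004} describes a solid by a density field that resolves single atoms and evolves by diffusion. It is used for slow processes such as grain growth and the motion of defects, see the review \cite{Emmerich}. These require a large number $n$ of nodes and a large final time $T$ in the same computation.

Semi-implicit and convex splitting schemes \cite{ChengWarren,WWL} are stable for large timesteps, but stability does not make such steps accurate. Much work has therefore gone into adaptive step selection for this and related equations \cite{ZMQ,PSW,SW,TAB}. Praetorius and Voigt \cite{PV} combined an adaptive Rosenbrock scheme with a block-preconditioner. In a grain growth experiment, their solver time grew much more slowly than the timestep width, so that large steps paid off. We ask whether there is a theorem behind this observation: can \emph{every} evolution, on a domain of any size, be computed accurately with far fewer than $nT$ operations?

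There are three obstacles. On a large domain a fast rearrangement may be in progress somewhere at every instant, which keeps a global timestep small. The Jacobian may have unstable eigenvalues, which produce the critical timestep width analyzed in \cite{PV}. Finally, the usual error estimates contain a factor $e^{CT}$ and say nothing on long time intervals.

Earlier work addresses parts of the question. Stable symmetric linear problems need only about $\sqrt T$ matrix-vector products \cite{HL,SV}. Self-adjusting multirate schemes \cite{SHV} take small steps only where they are needed, but come without a worst-case bound on the savings. Energy balance forces extended gradient systems in low dimension to spend most of their time near equilibria \cite{GS}. The closest complexity results come from non-convex optimization \cite{AABHM,CDHS}. There one alternates between acceleration and descent along negative curvature to find a stationary point faster than gradient descent. Such methods do not follow the flow, and thus do not determine which microstructure it produces. We know of no earlier bound of the form $nT^{1-c}$ for general data of a non-linear phase-field equation.

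In this paper we prove such a bound, with $c=1/(d+9)$ and up to logarithmic factors. It applies to the constant-mobility model at fixed grid size, with a diagonal mass matrix and uniformly positive edge weights. For polynomially weak noise the error is measured in law. For the deterministic equation it is a backward error. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:discrete} contains the discrete equations and the main results. The scheme is developed in Section~\ref{sec:scheme}. Its error is estimated in Section~\ref{sec:conv} and its cost in Section~\ref{sec:spectral}, both for general local gradient systems. Section~\ref{sec:pfc} verifies the hypotheses for the PFC equation, and Section~\ref{sec:concl} lists what remains open.

\section{Modelling}\label{sec:model}
Let $q$ be a real polynomial. We consider the energy and the chemical potential
\[
F(\psi)=\int_\Omega \tfrac14\psi^4+\tfrac12\psi\,q(\Delta)\psi\;\dd x,\qquad \mu=\psi^3+q(\Delta)\psi,
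\]
and the conserved flow
\begin{equation}\label{eq:pde}
\partial_t\psi=\Delta\mu+\theta\,\nabla\cdot\zeta,
\end{equation}
where $\zeta$ is a vector-valued space-time white noise and $\theta\ge0$ is its amplitude. The PFC model has $q(s)=r+(1+s)^2$. For $\theta=0$ it is called PFC2 in \cite{PV}. Other choices of $q$ give the Cahn--Hilliard equation, multimode PFC models \cite{MEH} and the conserved Lifshitz--Petrich model \cite{LP}. A cubic term in $F$ can be removed by a shift of $\psi$.

\section{Discrete equations}\label{sec:discrete}
A mesh is a graph with $n$ vertices placed in $\R^3$, none of them isolated, with masses $m_i$ and edge weights $w_e$. For some $d\in\{1,2,3\}$ and $\kappa\ge1$ we assume:
\begin{itemize}
\item[(M)] All $m_i$ and $w_e$ lie in $[1/\kappa,\kappa]$, all edges have length at most $\kappa$, and every cube of side $\ell\ge1$ contains at most $\kappa\ell^d$ vertices.
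\end{itemize}
This covers standard finite differences, and lumped linear elements on quasi-uniform, uniformly acute triangulations of domains and of dilated smooth surfaces. The constant $\kappa$ depends on the grid size but not on the size of the domain.

For an oriented edge $e=(i,k)$ write $[\psi]_e=\psi_i-\psi_k$ and $(D\psi)_e=\sqrt{w_e}\,[\psi]_e$. With $M=\operatorname{diag}(m_i)$ and $\Delta_h=-M^{-1}D^\top D$, the discrete form of \eqref{eq:pde} is
\begin{equation}\label{eq:pfc}
\dd\psi=\Delta_h\mu(\psi)\,\dd t+\theta M^{-1}D^\top\dd W,\qquad \mu(\psi)=\psi^3+q(\Delta_h)\psi,\qquad\psi(0)=\psi_0 .
\end{equation}
Here $W$ consists of one independent Brownian motion per edge. The discrete energy is $F_h(\psi)=\sum_i m_i\big(\frac14\psi_i^4+\frac12\psi_i(q(\Delta_h)\psi)_i\big)$.

We work in exact real arithmetic. An arithmetic operation, a comparison, the evaluation of an elementary function and the drawing of a random number each count as one operation.

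\begin{thm}\label{thm:pfc}
Fix $q$ and $\kappa$. There are a constant $C$ and a randomized algorithm with the following property. Let the mesh satisfy (M), let $\|\psi_0\|_\infty\le\kappa$, let $T\ge2$ be an integer and let $0<\theta\le(nT)^{-C}$. With an expected number of at most
\[
C\,n\,T^{1-\frac1{d+9}}\log^C(1/\theta)
\]
operations, the algorithm returns states $\hat\psi(t)$ at a set of times in $[0,T]$ that contains $T$ and has gaps at most $CT^{2/(d+9)}$. The output can be coupled with the solution $\psi$ of \eqref{eq:pfc} so that, with probability at least $1-\theta^{1/3}$,
\[
\|\hat\psi(t)-\psi(t)\|_\infty\le\theta\qquad\text{at all these times.}
\]
\end{thm}

\begin{cor}\label{cor:det}
Let $q$, the mesh, $\psi_0$ and $T$ be as in Theorem~\ref{thm:pfc}, and let $0<\varepsilon<1$. With expected cost $CnT^{1-1/(d+9)}\log^C(nT/\varepsilon)$ one can compute states $\hat\psi(t)$, at times as above, such that the following holds with probability at least $1-\varepsilon$. There is a mass-conserving $C^1$ curve $\bar\psi$ with $\bar\psi(0)=\psi_0$ and
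\[
\max_{0\le t\le T}\|\partial_t\bar\psi-\Delta_h\mu(\bar\psi)\|_\infty\le\varepsilon,
\]
and $\|\hat\psi(t)-\bar\psi(t)\|_\infty\le\varepsilon$ at all output times.
\end{cor}

\subsection{Formulation as a local gradient system}
We take the time-integrated flux $u$ on the edges as the unknown and set
\begin{equation}\label{eq:flux}
\psi(u)=\psi_0+M^{-1}D^\top u,\qquad G(u)=F_h(\psi(u)).
\end{equation}
Then $\nabla G=D\mu$. So $\psi(X)$ solves \eqref{eq:pfc} if $X$ solves
\begin{equation}\label{eq:sde}
\dd X=f(X)\,\dd t+\theta\,\dd W,\qquad f=-\nabla G,\qquad X(0)=u_0,
\end{equation}
with $u_0=0$. In these variables the Jacobian is both symmetric and local.

Until Section~\ref{sec:pfc} we study \eqref{eq:sde} in general. Let $I$ be a set of $n$ indices with positions in $\R^3$, and let $\dist$ be the distance of positions in the maximum norm. Let $G$ be a polynomial of degree at most four on $\R^I$, given by its coefficients. We assume that there are $b\ge1$ and a closed set $\U\subset\R^I$ with the following properties.
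\begin{itemize}
\item[(A1)] Every cube of side $\ell\ge1$ contains at most $b\ell^d$ indices, and $f_i$ depends only on the $u_k$ with $\dist(i,k)\le1$.
\item[(A2)] $\|f(u+z)\|_\infty\le1$ for all $u\in\U$ and all $z\in\mathbb C^I$ with $\|z\|_\infty\le10$.
\item[(A3)] $G(u_0)-\inf G\le n$.
\item[(A4)] With probability at least $1-\theta^{1/2}$, the solution $X$ stays in $\U$ up to time $T$.
\end{itemize}
Other constants on the right-hand sides of (A2) and (A3) can be removed by rescaling time. We put $L=\log(1/\theta)$, and $\tO$ hides a fixed power of $bL$.

\begin{thm}\label{thm:gen}
There is an absolute constant $C_0$ with the following property. Assume (A1)--(A4), with an integer $T\ge2$ and $0<\theta\le(bnT)^{-C_0}$. Then the scheme of Section~\ref{sec:scheme} has expected cost $\tO(nT^{1-1/(d+9)})$. It can be coupled with $X$ so that, with probability at least $1-\theta^{1/3}$, each of its output states is within $\theta^{3/2}$ of the corresponding state of $X$ in the maximum norm.
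\end{thm}

\subsection{Conventions}
In Sections~\ref{sec:scheme}--\ref{sec:spectral}, $c$ and $C$ denote positive absolute constants and $\Gamma$ denotes a quantity of the form $C(bnTL)^C$. They may change from line to line. We choose $C_0$ so large that $L\ge8$ and that each of the finitely many $\Gamma$ that occur is at most $\theta^{-1/10}$. The norm $\|\cdot\|$ is Euclidean. For $S\subset I$, the set $S^+$ consists of the indices within distance $1$ of $S$.

Let $H(u)=\nabla^2G(u)$. Suppose that $u$ is within maximum-norm distance $2$ of $\U$, and that $z$ is complex with $\|z\|_\infty\le4$. By Cauchy's estimates, the absolute row sums of $H(u+z)$ are at most $1$, and those of $H(u+z)-H(u)$ are at most $\|z\|_\infty$. Symmetry and locality then give
\begin{equation}\label{eq:cauchy}
\|H(u+z)\|\le1,\qquad \big\|\big(H(u+z)-H(u)\big)_{SS}\big\|\le\max_{i\in S^+}|z_i| .
\end{equation}
The behaviour of $X$ after it leaves $\U$ is irrelevant. In \eqref{eq:sde} we therefore cut $f$ off between the distances $2$ and $3$ from $\U$, which makes the drift bounded and globally Lipschitz.

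Pathwise estimates are made on the event
\begin{equation}\label{eq:noise}
|W_i(t)|\le L\sqrt T\qquad\text{for all }i\in I,\ t\le T,
\end{equation}
whose complement has probability at most $4ne^{-L^2/2}\le\theta$.

\section{The local time-stepping scheme}\label{sec:scheme}
Let $\tau$ be the smallest power of two with $\tau\ge\max(4,T^{2/(d+9)})$, and put
\[
R=100L\sqrt\tau,\qquad \varrho=\frac1{2000\,\tau}.
\]
We tile space by half-open cubes $Q$ of side $R$ and discard those without indices. Let $Q^{[j]}$ be the set of indices within distance $jR$ of $Q$. The \emph{patch} of $Q$ is $P=Q^{[4]}$. It has $\tO(\tau^{d/2})$ elements, and each index lies in at most $C$ patches.

Consider a macro step of width $\tau$ that starts from a state $u$ within distance $1$ of $\U$. We measure time from its beginning. The \emph{patch solution} $Z^Q$ starts at $u$, obeys \eqref{eq:sde} on $P$, and is frozen at $u$ outside $P$. All patches use the same noise $W$. We call $Q$ \emph{quiet} if
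\begin{equation}\label{eq:quiet}
\|f(u)_P\|\le\varrho^2\qquad\text{and}\qquad H(u)_{PP}\ge-1/\tau .
\end{equation}
We first show that a quiet patch can be advanced by the time $\tau$ with about $\sqrt\tau$ operations per index.

\subsection{Polynomial approximation of the noise}
Put $p=\lceil2L\rceil$. The \emph{moments} of $W_i$ on an interval are the integrals against $\dd W_i$ of the orthonormal Legendre polynomials of degree at most $p$. They are independent standard normal variables. Such expansions of Brownian motion are studied in \cite{FLO}.

Let $\sigma\le\tau$ be a positive integer. Consider a system
\begin{equation}\label{eq:aux}
x(t)=x_0+\int_0^t\Phi(x)\,\dd s+\theta B(t),\qquad 0\le t\le\sigma,
\end{equation}
of dimension at most $\Gamma$, in which each component of $B$ is the increment of some $W_i$ from the starting time. Let $z$ be the solution without noise, and let $U(t,s)$ be the propagator of the linearization along $z$. Given a partition of $[0,\sigma]$ at integer points, let $g$ be the piecewise polynomial of degree $p$ for which $g\,\dd t$ and $\dd B$ have the same moments on each interval. Define $y$ by
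\[
\dot y=\Phi'(z)y+g,\qquad y(0)=0 .
\]
The \emph{disc} of an interval is the complex disc about its midpoint whose radius is the length of the interval.

\begin{lem}\label{lem:noise}
Suppose that the first two derivatives of $\Phi$ are bounded by $\Gamma$ within distance $1$ of $z$, and that $\|U(t,s)\|\le\Gamma$ for $0\le s\le t\le\sigma$. Suppose also that $U(\sigma,\cdot)$ is holomorphic and bounded by $\Gamma$ on the disc of each interval of the partition. Then, under \eqref{eq:noise},
\[
\max_{t\le\sigma}\|x(t)-z(t)\|\le\Gamma\theta,\qquad \|x(\sigma)-z(\sigma)-\theta y(\sigma)\|\le\Gamma\theta^2 .
\]
\end{lem}
\begin{proof}
By variation of constants,
\[
x(t)-z(t)=\theta\int_0^tU(t,s)\,\dd B(s)+\int_0^tU(t,s)\,O\big(\Gamma\|x(s)-z(s)\|^2\big)\,\dd s .
\]
Integration by parts bounds the first term by $\Gamma\theta$. A continuity argument gives the first claim and bounds the second term by $\Gamma\theta^2$.

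On each interval let $U_p$ be the Taylor polynomial of degree $p$ of $U(\sigma,\cdot)$ at the midpoint. The difference $U(\sigma,\cdot)-U_p$ and its derivative are at most $\Gamma2^{-p}\le\Gamma\theta$ on that interval. Since the moments agree,
\[
\int_0^\sigma U(\sigma,s)\,\dd B-y(\sigma)=\int_0^\sigma\big(U(\sigma,s)-U_p(s)\big)(\dd B-g\,\dd s).
\]
Integration by parts on each interval shows first that $\|g\|\le\Gamma$, and then that the right-hand side is at most $\Gamma\theta$.
\end{proof}

\subsection{Unit steps and long steps}
\begin{lem}[unit step]\label{lem:unit}
In \eqref{eq:aux} let $\sigma=1$. Suppose that each component of $\Phi$ is a polynomial of degree at most three in $O(b)$ variables, bounded by $1$ for complex $x$ with $\|x-x_0\|_\infty\le8$. From the moments on $[0,1]$, with $\tO(1)$ operations per component, one can compute a vector and a polynomial of degree $O(L)$ in $t$. Under \eqref{eq:noise}, the vector is within $\Gamma\theta^2$ of $x(1)$ and the polynomial is within $\Gamma\theta$ of $x(t)$ on $[0,1]$.
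\end{lem}
\begin{proof}
By Picard iteration, $z$ is holomorphic for $|t|<4$ with $\|z-x_0\|_\infty\le4$. There the row sums of $\Phi'(z)$ are at most $1/4$. Hence $U$ is holomorphic and bounded, and Lemma~\ref{lem:noise} applies. On $|t|<4$ the polynomial $g$, and therefore $y$, is bounded by $\Gamma C^p\le\theta^{-C}$. Taylor polynomials of degree $CL$ at $t=0$ thus approximate $z$ and $y$ to within $\theta^2$ on $[0,1]$. Their coefficients follow from the differential equations by the usual recursion, which involves only products of truncated power series.
\end{proof}

The \emph{graded partition} of $[0,\tau]$ consists of the points $0,1,2,4,\dots,\tau/2$ and their images under $t\mapsto\tau-t$.

\begin{lem}[long step]\label{lem:long}
Let $Q$ be quiet and assume \eqref{eq:noise}. Then $\|Z^Q(t)-u\|\le\varrho$ for $0\le t\le\tau$. From the moments on the graded partition, $Z^Q(\tau)$ can be computed with error $\Gamma\theta^2$ in $\tO(|P|\sqrt\tau)$ operations. This uses a table of scalars that is computed once, in $\tO(\tau^2)$ operations.
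\end{lem}
\begin{proof}
Write $H=H(u)_{PP}$ and $v=f(u)_P$. For $z$ supported on $P$, define $N$ by $f(u+z)_P=v-Hz+N(z)$. By \eqref{eq:cauchy}, $\|N'(z)\|\le\|z\|$ and $\|N(z)\|\le\|z\|^2$ for $\|z\|\le1$. We apply Lemma~\ref{lem:noise} to $x=Z^Q-u$.

\emph{Analyticity.} Let $\D_\sigma=\{t\in\mathbb C:\operatorname{Re}t>-4,\ |t|<4\sigma\}$, a convex set. The spectrum of $H$ lies in $[-1/\tau,1]$, so $\|e^{-tH}\|\le e^4$ on $\D_\tau$. Consider the iteration
\begin{equation}\label{eq:picz}
z_0=0,\qquad z_{k+1}(t)=\int_0^te^{-(t-s)H}\big(v+N(z_k(s))\big)\,\dd s,\qquad t\in\D_\tau .
\end{equation}
Since $4e^4\tau\varrho<1/8$, it preserves the bound $\|z_k\|\le\varrho/2$ and contracts by a factor less than $1/2$. So $z$ is holomorphic on $\D_\tau$ with $\|z\|\le\varrho/2$.

Expand $U(t,s)$ in its Dyson series in $N'(z)$ along the segment from $s$ to $t$. This shows that $U$ is holomorphic and bounded by $C$ whenever $s$, $t$ and $t-s$ lie in $\D_\tau$. The discs of the graded partition lie in $\D_\tau\cap(\tau-\D_\tau)$. Lemma~\ref{lem:noise} now gives the first assertion, and it remains to compute $z(\tau)$ and $y(\tau)$.

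Take $k_*=\lceil CL\rceil$ steps of \eqref{eq:picz}, followed by $k_*$ steps of
\begin{equation}\label{eq:picy}
y_0=0,\qquad y_{k+1}(t)=\int_0^te^{-(t-s)H}\big(g(s)+N'(z_{k_*}(s))\,y_k(s)\big)\,\dd s .
\end{equation}
By contraction, $z_{k_*}$ and $y_{k_*}$ are within $\Gamma\theta^2$ of $z$ and $y$ on $[0,\tau]$.

Let $[a,a+\sigma]$ be an interval of the graded partition. Integrate in \eqref{eq:picy} along the real axis up to $a$, and then along the segment from $a$ to $t\in a+\D_\sigma$. This path has length at most $2\tau$, and $s,t-s\in\D_\tau$ on it. By induction, each $y_k$ extends from $[a,a+\sigma]$ to a holomorphic function on $a+\D_\sigma$, bounded by $\theta^{-C}$ uniformly in $k$. Subdivide $[a,a+\sigma]$ at $a+1,a+2,a+4,\dots$. The discs of the pieces lie in $a+\D_\sigma$, and there are $O(\log^2\tau)$ pieces in total.

\emph{Computation.} We store the iterates at $p'+1$ Chebyshev points of each piece, where $p'=\lceil C_1L^2\rceil$. In \eqref{eq:picz} and \eqref{eq:picy} we replace the bracketed terms by their interpolants. For the exact iterates this causes an error of at most $\theta^{-C}2^{-p'}$. Each new nodal value is then a sum of $\tO(1)$ vectors multiplied by matrices $\chi(H)$, where
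\[
\chi(\xi)=\int e^{-(t-s)\xi}\,\ell(s)\,\dd s,
\]
$\ell$ is a Lagrange polynomial, and the integral extends over the part of a piece with $s\le t$.

On the Bernstein ellipse of $[-1/\tau,1]$ with parameter $1+\tau^{-1/2}$ we have $\operatorname{Re}\xi\ge-2/\tau$, and hence $|\chi|\le\Gamma$. The Chebyshev interpolant of $\chi$ of degree $\lceil Cp'\sqrt\tau\rceil$ therefore has error at most $2^{-p'}$ \cite[Chapter 8]{Tre}. The coefficients of these interpolants form the table. Each product with $\chi(H)$ now costs $\tO(\sqrt\tau)$ products with the sparse matrix $H$.

One iteration amplifies earlier errors by at most a factor $\Gamma$, as long as the errors in the $z_k$ stay below $\varrho$. The total amplification is at most $\Gamma^{2k_*}\theta^{-C}\le e^{CL^2}$. If $C_1$ is large, the computed values therefore stay within $\theta^2$ of the exact iterates.
\end{proof}

\subsection{The test for quiet cubes}
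The first condition in \eqref{eq:quiet} is checked directly. For the second we use a random start vector, as in \cite{KW}. Let $\pi$ be the Chebyshev polynomial of degree $\lceil CL\sqrt\tau\rceil$ for the interval $[-1/(2\tau),1]$. Then $|\pi|\le1$ on this interval and $|\pi|\ge\theta^{-3}$ to the left of $-1/\tau$. We draw a standard Gaussian vector $\xi$ and accept if $\|\pi(H(u)_{PP})\xi\|\le\|\xi\|$.

This costs $\tO(|P|\sqrt\tau)$ operations. It always accepts if $H(u)_{PP}\ge-1/(2\tau)$. If there is an eigenvalue below $-1/\tau$, it accepts with probability at most $C\sqrt n\,\theta^3$. In that case we say that the test \emph{errs}. The probability that any test errs during the run is at most $\theta$.

\subsection{The algorithm}
Draw $t_0$ uniformly from $\{0,\dots,\tau-1\}$ and let $t_k=t_0+k\tau$. The intervals $[t_k,t_{k+1}]\subset[0,T]$ are the macro steps. The rest of $[0,T]$ is covered by at most $2\tau$ unit steps on all of $I$. The output consists of the states at the times $t_k\le T$ and at $T$. A macro step from $u$ has four parts.
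\begin{enumerate}
\item[(1)] Test each cube. Those that pass are \emph{asleep} and the others are \emph{awake}. An index has the status of its cube.
\item[(2)] Advance the awake indices by unit steps, together with the patch solutions of the sleeping cubes that touch an awake cube. The equation of an awake index reads the value at a sleeping index $i\in Q$ from $Z^Q_i$. When a patch solution is needed for the first time, it is brought from time $0$ to the current time by unit steps.
\item[(3)] After each unit step, and for each awake $i$, take the $i$-th component of the polynomial from Lemma~\ref{lem:unit}. Find its largest distance from $u_i$ over $\lceil CL^2\rceil$ equidistant times, and \emph{flag} $i$ if this exceeds $\varrho$. Wake every cube $Q$ for which $Q^{[2]}$ contains a flagged index. Its current values are taken from $Z^Q$, and it stays awake until the macro step ends.
\item[(4)] At time $\tau$, compute $Z^Q(\tau)$ by a long step for every cube that is still asleep, and keep the values on $Q$.
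\end{enumerate}
By Markov's inequality for polynomials, the sampled maximum in (3) is at least half of the true maximum.

The noise is drawn only when it is needed. When an index first takes part in a unit step, we draw its moments on all unit intervals of the macro step. These determine its moments on the graded partition, at cost $\tO(\tau)$. For all other indices, the moments on the graded partition are drawn directly in (4). No earlier decision has used them. The computation therefore has the same law as if all of $W$ had been drawn in advance, and we analyze it in that form.

Let $\mathcal N$ be the number of pairs $(k,Q)$ such that $Q$ is awake at some time of the $k$-th macro step. The total cost is
\begin{equation}\label{eq:cost}
\tO\big(nT/\sqrt\tau+\mathcal N\,\tau^{1+d/2}+n\tau+\tau^2\big).
\end{equation}

\section{Convergence analysis of the scheme}\label{sec:conv}
We first show that the patch solutions and the awake region fit together with a very small residual. We then absorb this residual into the noise.

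\subsection{The residual}
The following weighted estimate is of Davies--Gaffney type \cite{Davies}.

\begin{lem}\label{lem:weight}
Let $0<\lambda\le1$. Let $A(t)\ge-3\lambda$ be symmetric matrices on a set $S\subset I$, with absolute row sums at most $1$ and $A_{ik}=0$ for $\dist(i,k)>1$. Let $\varphi:S\to\R$ satisfy $|\varphi_i-\varphi_k|\le\sqrt\lambda\,\dist(i,k)$. If $\dot w=-A(t)w+a(t)$, then
\[
\|e^\varphi w(t)\|\le e^{4\lambda t}\Big(\|e^\varphi w(0)\|+\int_0^t\|e^\varphi a(s)\|\,\dd s\Big).
\]
\end{lem}
\begin{proof}
The symmetric part of $e^\varphi Ae^{-\varphi}$ has the entries $A_{ik}\cosh(\varphi_i-\varphi_k)$. It differs from $A$ by at most $\cosh\sqrt\lambda-1\le\lambda$ in norm, so it is bounded below by $-4\lambda$.
\end{proof}

We associate a right-continuous process $Y$ with the computation. On a sleeping cube $Q$, it equals the exact patch solution $Z^Q$. On awake indices it solves $\dd Y_i=f_i(Y)\,\dd t+\theta\,\dd W_i$ between integer times, and it is reset to the computed value at each integer time. At the end of a macro step all indices are reset. The process is adapted to the filtration generated by $W$, with $t_0$ and the test vectors included at time $0$.

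Let $J_m$ be the jump of $Y$ at time $m$, with $J_0=0$. Between the jumps,
\[
\dd Y=\big(f(Y)+\mathsf r\big)\,\dd t+\theta\,\dd W,
\]
where $\mathsf r_i=f_i(Z^Q)-f_i(Y)$ for $i$ in a sleeping cube $Q$, and $\mathsf r_i=0$ for awake $i$.

\begin{lem}\label{lem:res}
As long as the bound in \eqref{eq:noise} holds, no test has erred, and $Y$ has stayed within distance $1$ of $\U$, we have
\[
\|J_m\|_\infty\le\Gamma\theta^2,\qquad\|\mathsf r(t)\|_\infty\le\Gamma\theta^2 .
\]
\end{lem}
\begin{proof}
The quantities at time $t$ depend only on the noise up to $t$. We may therefore stop the noise at $t$ and assume \eqref{eq:noise} in full. Outside the macro steps the claim is Lemma~\ref{lem:unit}. Fix a macro step with initial state $u$. All sleeping cubes are quiet.

\emph{Jumps.} Within distance $2\varrho$ of $u$, the Hessian of a quiet patch is at least $-2/\tau$ by \eqref{eq:cauchy}. Two patch solutions with the same noise thus separate there by at most a factor $e^2$ during the macro step. By induction over the unit steps and Lemmas~\ref{lem:unit} and~\ref{lem:long}, the computed patch solutions stay within $\Gamma\theta^2$ of the exact ones.

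By (A2), the coupled system in part (2) of the algorithm satisfies the hypotheses of Lemma~\ref{lem:unit}. On a unit interval it is solved exactly by the awake components of $Y$ and the exact patch solutions. Their initial data differ from those of the algorithm by at most $\Gamma\theta^2$. This bounds the jumps at awake indices. The jumps on waking are errors of patch solutions, and the jumps in part (4) are bounded by Lemma~\ref{lem:long}. The same comparison shows that, for an awake index $i$ and a given unit step,
\begin{equation}\label{eq:flag}
\sup|Y_i-u_i|\le3\varrho\ \text{ if $i$ is not flagged},\qquad
\sup|Y_i-u_i|\ge\varrho/2\ \text{ if $i$ is flagged}.
\end{equation}

\emph{Overlapping patches agree.} Let $Q$ and $Q'$ be quiet and let $i\in Q'\cap Q^{[2]}$. The ball $S$ of radius $R$ about $i$ lies in both patches. On $S$ the noise cancels in $w=Z^Q-Z^{Q'}$, so $\dot w=-Aw+a$ and $w(0)=0$. Here $A$ is the mean of $H_{SS}$ over the segment between the two states, and $A\ge-2/\tau$. The source $a$ has entries of size at most $1$, and it vanishes within distance $R-1$ of $i$. Lemma~\ref{lem:weight} with $\lambda=1/\tau$ and $\varphi=-\dist(\cdot,i)/\sqrt\tau$ gives
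\begin{equation}\label{eq:agree}
|Z^Q_i(t)-Z^{Q'}_i(t)|\le\Gamma e^{-R/\sqrt\tau}\le\theta^2,\qquad 0\le t\le\tau .
\end{equation}

\emph{The awake region agrees with nearby patches.} Suppose that $Q$ is asleep during $[m,m+1)$. For $t<m+1$ let $S(t)$ be the set of awake indices in $Q^{[1]}$, and let $w=(Y-Z^Q)_{S(t)}$. Between integer times we again have $\dot w=-Aw+a$, with a mean Hessian $A$ on $S(t)$.

No index of $Q^{[2]}$ has been flagged up to time $m$. By \eqref{eq:flag} and Lemma~\ref{lem:long}, both $Y$ and $Z^Q$ are within $3\varrho$ of $u$ on $Q^{[2]}$ for $t<m$. Hence $A\ge-2/\tau$ for $t<m$. On $[m,m+1)$ both are within $2$ of $u$ on $Q^{[2]}$, so $A\ge-1$.

The source $a$ has two parts. The contribution of sleeping indices has entries at most $\theta^2$, by \eqref{eq:agree}. The contribution of awake indices outside $Q^{[1]}$ has bounded entries and vanishes within distance $R-1$ of $Q$. At integer times $w$ jumps by at most $\Gamma\theta^2$. Newly awake indices enter with values at most $\Gamma\theta^2$, again by \eqref{eq:agree}.

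Apply Lemma~\ref{lem:weight} on each unit interval with $\varphi=-\dist(\cdot,Q)/\sqrt\tau$. Take $\lambda=1/\tau$ before time $m$ and $\lambda=1$ afterwards. The total growth factor is at most $e^8$, so $\|e^\varphi w\|\le\Gamma\theta^2$. Together with \eqref{eq:agree}, this gives $|Y_i-Z^Q_i|\le\Gamma\theta^2$ at every index within distance $1$ of $Q$. The bound on $\mathsf r$ follows.
\end{proof}

\subsection{The error in law}
The use of Girsanov's theorem to bound a discretization error follows Dalalyan \cite{Dal}.

\begin{lem}\label{lem:law}
There is a continuous process $\tilde Y$ with the following two properties.
\begin{itemize}
\item[(a)] The law of $(t_0,\tilde Y)$ is within $\sqrt{nT\theta}$, in total variation, of the law of $(t_0,X)$ with $X$ independent of $t_0$.
\item[(b)] With probability at least $1-\Gamma\theta^{1/2}$, the conditions of Lemma~\ref{lem:res} hold on $[0,T]$ and $\|Y-\tilde Y\|_\infty\le\theta^{3/2}$ there.
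\end{itemize}
\end{lem}
\begin{proof}
Put $\tilde Y(t)=Y(t)-(m+1-t)J_m$ on $[m,m+1)$. This process is continuous. Let $t^*$ be the first time at which the bound in \eqref{eq:noise} fails, a test errs, or $\tilde Y$ leaves $\U$. By induction over the unit intervals, Lemma~\ref{lem:res} applies up to $t^*$, and $\|Y-\tilde Y\|_\infty\le\Gamma\theta^2$ there. After $t^*$ we redefine $\tilde Y$ to continue as a solution of the equation in \eqref{eq:sde}. Then
\[
\dd\tilde Y=\big(f(\tilde Y)+\tilde{\mathsf r}\big)\,\dd t+\theta\,\dd W,
\]
where $\tilde{\mathsf r}=\mathsf r+J_m+f(Y)-f(\tilde Y)$ before $t^*$ and $\tilde{\mathsf r}=0$ afterwards. So $\tilde{\mathsf r}$ is adapted and $\|\tilde{\mathsf r}\|_\infty\le\theta^{3/2}$.

By Girsanov's theorem there is an equivalent measure under which $W+\theta^{-1}\int\tilde{\mathsf r}\,\dd t$ is a Brownian motion. It is independent of $t_0$, whose law is unchanged. Under this measure $\tilde Y$ solves \eqref{eq:sde}. The relative entropy of the original measure with respect to the new one is
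\[
\frac1{2\theta^2}\,\mathbb E\int_0^T\|\tilde{\mathsf r}\|^2\,\dd t\le\frac{nT\theta}2 ,
\]
and Pinsker's inequality gives (a). By (a) and (A4), the probability that one of the three stopping events occurs in $[0,T]$ is at most $2\theta+\theta^{1/2}+\sqrt{nT\theta}$. This gives (b).
\end{proof}

\section{Spectral analysis and cost of the scheme}\label{sec:spectral}
It remains to bound $\mathcal N$. By Lemma~\ref{lem:law} we can do this along the exact solution.

\subsection{The local critical timestep width}
An implicit Euler step on a patch becomes singular at the width $-1/\lambda_{\min}(H_{PP})$, if this number is positive. It is a local version of the critical timestep width of \cite{PV}. We show that a small critical width forces motion nearby, whatever happens in the rest of the domain. The comparison of two solutions in the proof is taken from Jin et al.\ \cite{JGNKJ}. The additional difficulty here is to confine the motion to a distance of about $\sqrt\tau$.

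\begin{lem}\label{lem:escape}
Fix a cube $Q$ and a time $t$. Condition on the past up to $t$, and suppose that $u=X(t)\in\U$ satisfies $\lambda_{\min}(H(u)_{PP})<-1/(4\tau)$. Then the following event has probability at most $\theta$: during $[t,t+40\tau L]$ the solution stays in $\U$ and
\[
|X_i-u_i|\le\varrho':=\frac1{100\,\tau L}\qquad\text{for all }i\in Q^{[4L]}.
\]
\end{lem}
\begin{proof}
Shift time so that $t=0$. Let $-\lambda_j$ be the least eigenvalue of $H(u)$ restricted to $Q^{[4+3j]}$. The sequence $\lambda_j$ is nondecreasing and lies in $(1/(4\tau),1]$. Hence $\lambda_{j+1}\le2\lambda_j$ for some $j\le\log_2(4\tau)\le L$. For this $j$ put
\[
\lambda=\lambda_j,\qquad S_0=Q^{[4+3j]},\qquad S_1=Q^{[5+3j]},\qquad S=Q^{[7+3j]},\qquad H=H(u)_{SS}.
\]
Then $H\ge-2\lambda$, and there is a unit vector $\xi$ supported in $S_0$ with $\xi^\top H\xi=-\lambda$. Moreover,
\[
S^+\subset Q^{[4L]},\qquad\varrho'\le\frac{\lambda}{25L},\qquad\sqrt\lambda\,R\ge50L .
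\]
Let $s_0=\lambda/100$ and $s_1=s_0+8L/\lambda$, so that $s_1\le9L/\lambda\le40\tau L$.

The variable $\gamma=\xi^\top(W(s_0)-W(0))$ is normal with variance $s_0$. It is independent of the process $W(s)-W(0)-\gamma\,\xi\min(s/s_0,1)$, which we now fix. It suffices to show that the values of $\gamma$ leading to the event form a set of diameter at most $\theta^2$, since such a set has probability at most $\theta^2/\sqrt{s_0}\le\theta$.

Suppose that two such values satisfy $\delta:=\theta(\gamma-\gamma')>\theta^3$. On $S$ the difference $w$ of the two solutions obeys
\[
\dot w=-(H+E(s))w+\frac\delta{s_0}\,\xi\,\mathbf 1_{s<s_0}+a(s),\qquad w(0)=0 .
\]
Here $E$ is symmetric with $\|E\|\le\varrho'$, by \eqref{eq:cauchy}. The source $a$ has entries of size at most $1$ and is supported within distance $1$ of $I\setminus S$. Write $w=w_1+w_2$, where $w_1$ is generated by the first source and $w_2$ by $a$.

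\emph{Growth of $w_1$.} We have $\|w_1(s_0)/\delta-\xi\|\le e^{s_0}-1\le\lambda/50$. Let $\hat w=w_1/\|w_1\|$ and $\nu=-\hat w^\top H\hat w$. Then $\nu(s_0)\ge\lambda-2\lambda/25$. For $s>s_0$,
\[
\dot\nu=2\|(H+\nu)\hat w\|^2+2\big\langle(H+\nu)\hat w,E\hat w\big\rangle\ge-\tfrac12\varrho'^2 .
\]
Since $\varrho'^2s_1/2\le\lambda/100$, we have $\nu\ge0.9\lambda$ on $[s_0,s_1]$. Therefore $\frac{\dd}{\dd s}\log\|w_1\|\ge\nu-\varrho'\ge\lambda/2$, and
\[
\|w_1(s_1)\|\ge\tfrac12\delta e^{4L}=\tfrac12\delta\theta^{-4}.
\]

\emph{Localization.} Since $H+E\ge-3\lambda$, Lemma~\ref{lem:weight} applies, with growth factor at most $e^{36L}$. With $\varphi=\sqrt\lambda\,\dist(\cdot,S_0)$ it shows that the part of $w_1(s_1)$ outside $S_1$ has norm at most $\delta e^{36L-50L}\le\delta$. With $\varphi=-\sqrt\lambda\,\dist(\cdot,S_1)$ it shows that the part of $w_2(s_1)$ inside $S_1$ has norm at most $\Gamma e^{36L-50L}\le1$. Hence
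\[
\|w(s_1)_{S_1}\|\ge\delta\big(\tfrac12\theta^{-4}-1\big)-1\ge\frac1{4\theta}-1>\sqrt n .
\]
This contradicts $|w_i|\le2\varrho'$ on $S$.
\end{proof}

\subsection{The number of awake cubes}
Given a continuous path $X$ and the offset $t_0$, consider the pairs $(k,Q)$ of a macro step and a cube. We call such a pair \emph{eventful} if one of the following holds.
\begin{itemize}
\item[(i)] $\|f(X(t_k))_P\|>\varrho^2/2$.
\item[(ii)] $\lambda_{\min}\big(H(X(t_k))_{PP}\big)<-1/(4\tau)$.
\item[(iii)] $|X_i(t)-X_i(t_k)|\ge\varrho/4$ for some $i\in P$ and some $t\in[t_k,t_{k+1}]$.
\end{itemize}

\begin{lem}\label{lem:count}
If $X$ solves \eqref{eq:sde} and is independent of $t_0$, the expected number of eventful pairs is $\tO(n\tau^3)$.
\end{lem}
\begin{proof}
We may assume that $X$ stays in $\U$, that \eqref{eq:noise} holds, and that the event of Lemma~\ref{lem:escape} occurs for no cube and no integer time satisfying its hypothesis. Indeed, the exceptional set has probability at most $\Gamma\theta^{1/2}$, and there are never more than $nT$ pairs.

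The path $\bar X=X-\theta W$ has the derivative $f(X)$. Hence
\[
\frac{\dd}{\dd t}G(\bar X)=-f(\bar X)^\top f(X)\le-\|f(X)\|^2+\Gamma\theta ,
\]
and (A3) gives the dissipation bound
\begin{equation}\label{eq:diss}
\int_0^T\|f(X)\|^2\,\dd t\le n+1 .
\end{equation}

\emph{Type (i).} For an integer $m$ and $t\in[m,m+1]$, \eqref{eq:cauchy} gives $\|f(X(m))\|\le\|f(X(t))\|+\|X(t)-X(m)\|$. Integrating over $t$, we find
\[
\|f(X(m))\|\le2\int_m^{m+1}\|f(X)\|\,\dd t+\Gamma\theta .
\]
So $\sum_{m<T}\|f(X(m))\|^2\le Cn$. Each integer is one of the $t_k$ with probability $1/\tau$, and the patches have bounded overlap. Averaged over $t_0$, the number of pairs of type (i) is thus at most $Cn\varrho^{-4}/\tau\le Cn\tau^3$.

\emph{Type (iii).} The noise accounts for at most $\Gamma\theta$ of the displacement. By the Cauchy--Schwarz inequality, $\int_{t_k}^{t_{k+1}}f_i(X)^2\,\dd t\ge(\varrho/8)^2/\tau$. By \eqref{eq:diss} there are at most $Cn\tau^3$ such pairs.

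\emph{Type (ii).} There are $O(nL)$ pairs with $t_k>T-40\tau L$. For each other pair, some $i\in Q^{[4L]}$ moves by more than $\varrho'$ within the time $40\tau L$. As before,
\[
\sum_{i\in Q^{[4L]}}\int_{t_k}^{t_k+40\tau L}f_i(X)^2\,\dd t\ge\frac{c}{\tau^3L^3}.
\]
A given index and time occur in this expression for at most $CL^4$ pairs. By \eqref{eq:diss} there are at most $CnL^7\tau^3$ pairs of type (ii).
\end{proof}

\begin{rem}
The noise enters twice. It absorbs the residual in Lemma~\ref{lem:law}, and it drives the solution away from unstable states in Lemma~\ref{lem:escape}. Without noise, gradient descent can stay near saddle points for a time exponential in the dimension, even from random initial data \cite{Du}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
At the output times, $Y$ equals the computed state. By Lemma~\ref{lem:law}(a) we can couple $X$ with $\tilde Y$ so that they differ with probability at most $\sqrt{nT\theta}$. Part (b) then gives the stated accuracy, with failure probability at most $\Gamma\theta^{1/2}\le\theta^{1/3}$.

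On the event in (b), every pair counted by $\mathcal N$ is eventful for $\tilde Y$. A cube rejected by the first condition in \eqref{eq:quiet} is of type (i). A cube rejected by the eigenvalue test has an eigenvalue below $-1/(2\tau)$ and is of type (ii). A cube woken by a flag is of type (iii), by \eqref{eq:flag}. In each case the margin exceeds the effect of the difference $Y-\tilde Y$.

Since there are at most $nT$ pairs, Lemmas~\ref{lem:law} and~\ref{lem:count} give $\mathbb E\,\mathcal N=\tO(n\tau^3)$. By \eqref{eq:cost} the expected cost is
\[
\tO\big(nT\tau^{-1/2}+n\tau^{4+d/2}\big)=\tO\big(nT^{1-1/(d+9)}\big).\qedhere
\]
\end{proof}

\section{Application to the PFC equation}\label{sec:pfc}
We return to \eqref{eq:pfc}. Constants may now depend on $q$ and $\kappa$. The energy only gives $\|\psi\|_\infty\le Cn^{1/4}$, which is too weak for (A2) and (A4), and there is no maximum principle. The following bound replaces it.

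\begin{lem}\label{lem:sup}
Under the assumptions of Theorem~\ref{thm:pfc}, the solution exists on $[0,T]$. With probability at least $1-\theta$ it satisfies $\|\psi(t)\|_\infty\le3\log(1/\theta)$ for all $t\le T$.
\end{lem}
\begin{proof}
Let $V=\sum_im_i\cosh\psi_i$ and let $\mathcal L$ be the generator of \eqref{eq:pfc}. Then
\[
\mathcal LV\le-\sum_ew_e[\sinh\psi]_e\big([\psi^3]_e+[q(\Delta_h)\psi]_e\big)+C\theta^2V .
\]
Let $h_e$ be the larger value of $|\psi|$ at the two ends of $e$, and let $\delta_e=|[\psi]_e|$. The differences $[\sinh\psi]_e$ and $[\psi^3]_e$ have the same sign, and
\[
c\exp(h_e)\min(\delta_e,1)\le|[\sinh\psi]_e|\le\exp(h_e)\min(\delta_e,1),\qquad|[\psi^3]_e|\ge\tfrac34h_e^2\delta_e .
\]
The cubic term therefore contributes at most $-c\sum_e\alpha_e$, where $\alpha_e=\exp(h_e)\,h_e^2\,\delta_e\min(\delta_e,1)$.

Fix $e$, and let $S_e$ be the subgraph induced by the vertices within graph distance $\deg q$ of $e$. It is connected and has at most $n_0=n_0(q,\kappa)$ vertices. Let $h$ and $\delta$ be the maxima of $h_{e'}$ and $\delta_{e'}$ over its edges. The quantity $[q(\Delta_h)\psi]_e$ is a linear functional of $\psi$ on $S_e$. It has bounded coefficients and vanishes on constants, so it is at most $C\delta$ in absolute value. The linear term of $e$ thus contributes at most $C\beta_e$, where $\beta_e=\exp(h)\,\delta\min(\delta,1)$.

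Follow a shortest path in $S_e$ from a vertex with $|\psi|=h$ up to and through an edge with difference $\delta$. Let $e'$ be its first edge with $\delta_{e'}\ge\min(\delta,1)$. The earlier differences are less than $1$, so $h_{e'}\ge h-n_0$. If $h\ge2n_0$, then $\delta\le2h$ also gives $\delta_{e'}\ge\delta/(2h)$, and hence
\[
\alpha_{e'}\ge c\,h\,\beta_e .
\]
Each $e'$ serves a bounded number of edges $e$. So the edges for which $h$ exceeds a large constant are absorbed by the cubic term. For all other edges $\beta_e\le C$. We obtain $\mathcal LV\le Cn+C\theta^2V$.

This excludes explosion and shows that $\exp(-C\theta^2t)V+Cn(T-t)$ is a nonnegative supermartingale. By the maximal inequality, $V\le CnT/\theta\le\theta^{-2}$ on $[0,T]$ with probability at least $1-\theta$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pfc}]
We use the variables \eqref{eq:flux}. The indices are the edges, whose number lies between $n/2$ and $Cn$. Their positions are the edge midpoints divided by a constant, chosen so that (A1) holds with $b\le C$.

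Let $\U=\{u:\|\psi(u)\|_\infty\le3L\}$. On its complex neighbourhood of radius $10$ we have $\|\nabla G\|_\infty\le CL^3$. Since $q(\Delta_h)$ is bounded, $F_h\ge-Cn$, and also $F_h(\psi_0)\le Cn$.

Stretch time by an integer factor $\Lambda=\lceil CL^3\rceil$. This replaces $G$, $\theta$ and $T$ by $G/\Lambda$, $\theta'=\theta/\sqrt\Lambda$ and $\Lambda T$. Now (A2) and (A3) hold. Lemma~\ref{lem:sup} gives (A4), because $\theta\le\theta'^{1/2}$. If $\theta\le(nT)^{-C}$ with $C$ large, then $\theta'$ satisfies the smallness condition of Theorem~\ref{thm:gen}. That theorem gives the cost, the probability, and an error in $\psi$ of at most $C\theta^{3/2}\le\theta$. In the original time the gaps between outputs are at most $\tau/\Lambda\le CT^{2/(d+9)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Apply Theorem~\ref{thm:pfc} with $\theta=(\varepsilon/(nT))^C$. Put $\bar\psi=\psi-\theta M^{-1}D^\top W$, where $W$ drives the coupled solution $\psi$. Then $\partial_t\bar\psi=\Delta_h\mu(\psi)$, so $\bar\psi$ is $C^1$ and conserves mass. The conclusion of Theorem~\ref{thm:pfc}, the bound \eqref{eq:noise} and the bound of Lemma~\ref{lem:sup} hold together with probability at least $1-\theta^{1/3}-2\theta$. On this event $\|\psi-\bar\psi\|_\infty\le C\theta L\sqrt T$, and the residual $\Delta_h(\mu(\psi)-\mu(\bar\psi))$ is at most $C\theta L^3\sqrt T$. For a large exponent in the choice of $\theta$, all claims follow.
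\end{proof}

\section{Conclusion and outlook}\label{sec:concl}
For the semi-discrete equation \eqref{eq:pfc} with polynomially weak noise, large local timesteps lower the cost by a power of $T$, for all bounded initial data and all domain sizes. Up to logarithms the expected cost is $nT^{10/11}$ in two dimensions and on surfaces, and $nT^{11/12}$ in three dimensions. The same holds for the deterministic equation in the sense of backward error. The reason is that fast motion and local instability both use up energy, of which only a bounded amount per node is available.

This is a complexity result. The constants and logarithmic factors are large, and we have not implemented the scheme. We do not know the optimal exponent. Polynomial methods need degree of order $\sqrt T$ already for linear problems \cite{SV}, which leaves a wide gap. The analysis also does not cover consistent mass matrices, the degenerate mobility of the PFC1 model in \cite{PV}, or noise of a fixed amplitude. The last case would require sampling the non-linear response to the noise during a long step.

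\end{document}
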